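# Optimal Logarithmic Regret of Bounded min-knapsack Bandits for Demand Response

Claude

*Autonomous unpublished manuscript*

**Abstract**

Demand response lowers peak load by paying consumers to use less electricity. The distributor company has to learn how reliably each consumer complies, while its shortage changes from round to round. For $n$ consumers with total capacity $K$, shortages at most $\mathcal E_{\max}$ and normalized gap $\delta$, Singh et al. (2021) give a regret bound of order $nK^4\mathcal E_{\max}^2\delta^{-2}\ln T$. This paper proposes an algorithm, ProxKPDR, whose leading regret term is at most of order $n\delta^{-2}\ln T$, however large the capacities and shortages are. It also determines the best possible worst-case coefficient of $\ln T$. If each consumer can reduce at most $k$ units, this coefficient is $\Theta\big(nm\,\delta^{-1}\ln(eM/m)\big)$, where $M=\min\{nk,\mathcal E_{\max},1/\delta\}$ and $m=\min\{k,M\}$. The algorithm competes with the exact optimum, allows ties, and needs neither the gap nor the horizon.

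## 1. Introduction

Electricity bought during peak hours is expensive, and renewable generation makes shortages harder to predict. A distributor company (DC) can respond by paying consumers to reduce their load. A consumer delivers each requested unit only with some probability, called the *compliance probability* (CP). The DC must learn the CPs while deciding how many units to request from each consumer.

This is a *combinatorial multi-armed bandit* (CMAB) problem. However, the loss is not monotone in the CPs and the best allocation changes with the shortage, so the standard theory (Chen et al., 2013) does not apply. For single-unit consumers without compensation costs, Li et al. (2020) obtain $O(\log T)$ regret for a fixed shortage and $O(\sqrt{T\log T})$ regret for varying shortages. Singh et al. (2021) introduce the multi-unit model with costs. Their main theorem is a logarithmic regret bound against a bounded min-knapsack benchmark, with a coefficient that grows as the fourth power of the total capacity.

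Later general results do not remove the dependence on capacity. Nakamura et al. (2025) treat integer actions with a fixed objective, and their logarithmic bound grows with the squared Lipschitz constant of the loss. Harada et al. (2026) study non-monotone stochastic optimization in the gap-free regime, where regret grows as $\sqrt T$.

In this work, we find the optimal worst-case coefficient of $\ln T$ in the model of Singh et al., up to an absolute constant. We first show that an allocation with small excess loss can be corrected by changing only a few units (Theorem 1). We then design an algorithm whose $\ln T$ cost comes essentially from those few units (Theorem 2). Finally, we prove a matching lower bound (Theorem 3). It shows that even the factor $\ln(eM/m)$ is necessary when shortages vary.

## 2. Mathematical Model

We use the model of Singh et al. (2021). Consumer $i\in\{1,\dots,n\}$ has a known integer capacity $k_i\ge1$, a known compensation cost $c_i\in[0,C]$ per unit, and an unknown CP $p_i\in[0,1]$. Here $C>0$ is the market cost. Let $K=\sum_i k_i$. An *allocation* is an integer vector $\mathbf x$ with $\mathbf 0\le\mathbf x\le\mathbf k$.

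The shortages $\mathcal E_t\in(0,\mathcal E_{\max}]$ form an arbitrary fixed sequence, and we take $\mathcal E_{\max}\ge1$. At round $t$ the DC sees $\mathcal E_t$, selects $\mathbf x_t$, and observes independent reductions $X_{i,t}\sim\mathrm{Bin}(x_{i,t},p_i)$. It pays $C(\sum_iX_{i,t}-\mathcal E_t)^2+\sum_ic_iX_{i,t}$. The expected loss of $\mathbf x$ is therefore $CF_t(\mathbf x)$, where

$$F_t(\mathbf x)=(\mathbf x\cdot\mathbf p-\mathcal E_t)^2+\mathbf x\cdot\mathbf a,\qquad a_i=p_i\Big(1-p_i+\frac{c_i}{C}\Big)\in[0,2p_i].\tag{1}$$

A *benchmark* is any fixed sequence of allocations $\tilde{\mathbf x}_t$, which may depend on $\mathbf p$. The regret is

$$R_T=C\,\mathbb E\sum_{t=1}^T\big(F_t(\mathbf x_t)-F_t(\tilde{\mathbf x}_t)\big).$$

Singh et al. use the bounded min-knapsack solution as the benchmark. It minimizes $\mathbf x\cdot\mathbf a$ subject to $\mathbf x\cdot\mathbf p\ge\mathcal E_t$, and equals $\mathbf k$ if this is infeasible. The hardest benchmark is the *exact optimum*, a minimizer of $F_t$. Our upper bound covers both.

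A *gap* is a number $\delta\in(0,1]$ such that

$$F_t(\mathbf x)-F_t(\tilde{\mathbf x}_t)\notin(0,\delta)\quad\text{for all allocations }\mathbf x\text{ and all }t\le T.\tag{2}$$

If $\Delta$ is the smallest positive excess loss over the benchmark, as in Singh et al., we may take $\delta=\min\{1,\Delta/C\}$.

## 3. Proximity for Multi Unit Reduction

With large capacities, two allocations of almost equal loss may differ in many units. Their losses are then very sensitive to errors in the CPs. The next result shows that the gap limits how many units matter. All proofs are in the appendix.

**Theorem 1.** *Suppose $g=F_t(\mathbf x)-F_t(\tilde{\mathbf x}_t)>0$. Then there is an allocation $\mathbf y$ with $F_t(\mathbf y)\le F_t(\tilde{\mathbf x}_t)$ and $\|\mathbf x-\mathbf y\|_1\le22g/\delta^2$.*

The proof orders the unit changes so that their partial sums stay bounded, and then applies the pigeonhole principle. This device comes from Eisenbrand & Weismantel (2018), who use it for integer linear programs. Here the weights are real, so changes cancel only approximately, and the gap pays for the error.

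## 4. ProxKPDR for Unknown CPs

Let $N_i$ and $S_i$ be the numbers of units requested from and delivered by consumer $i$ before round $t$. Put

$$q_i=\frac{S_i}{N_i},\qquad \hat a_i=q_i\Big(1-q_i+\frac{c_i}{C}\Big),\qquad \beta_t=8\ln t+2n\ln\big(8\log_2(2Kt)\big).$$

Consumer $i$ is *mature* at round $t$ if $S_i\ge324\beta_t$, and *young* otherwise. Let $h$ be the Huber function, with $h(u)=u^2$ for $|u|\le2$ and $h(u)=4|u|-4$ otherwise. It is 4-Lipschitz and satisfies $h(u)\le u^2$. Define

$$\|\mathbf x\|_t=\Big(\sum_{i\text{ mature}}\frac{x_i^2q_i}{N_i}\Big)^{1/2},\qquad G_t(\mathbf x)=h(\mathbf x\cdot\mathbf q-\mathcal E_t)+\mathbf x\cdot\hat{\mathbf a}-18\sqrt{\beta_t}\,\|\mathbf x\|_t.$$

Matching the shortage with sample averages follows Li et al. (2020). The square-root bonus is of the type introduced by Combes et al. (2015) and refined by Degenne & Perchet (2016). Their analyses charge the bonus of the whole action. Ours charges the bonus only to the units in which $\mathbf x_t$ exceeds the allocation $\mathbf y$ of Theorem 1. The remaining units contribute a term that grows as $\ln\ln T$.

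---

**Algorithm 1** ProxKPDR

**Input:** $C$, costs $c_1,\dots,c_n$, capacities $k_1,\dots,k_n$.
**Output:** Allocations $\mathbf x_1,\mathbf x_2,\dots$

1. Select $\mathbf x_1=\mathbf k$.
2. **for** $t=2,3,\dots$, observe $\mathcal E_t$, update the estimates, and select $\mathbf x_t$ as follows.
   - **(a)** If $\mathcal E_t\ge K+1$, select $\mathbf k$.
   - **(b)** Otherwise, if $\sum_{i\text{ young}}k_iq_i\ge\mathcal E_t$, start from $\mathbf 0$ and add units of young consumers one at a time until $\mathbf x\cdot\mathbf q\ge\mathcal E_t$.
   - **(c)** Otherwise, fix $x_i=k_i$ for every young $i$, and minimize $G_t$ over the other coordinates to within $t^{-2}$. While $\mathbf x\cdot\mathbf q>\mathcal E_t+2$, remove a unit of a mature consumer. While $\mathbf x\cdot\mathbf q<\mathcal E_t-2$ and $\mathbf x\ne\mathbf k$, add one.

---

**Theorem 2.** *Let*

$$M=\min\{K,\mathcal E_{\max},1/\delta\},\qquad m_i=\min\{k_i,M\},\qquad\Psi=\sum_{i=1}^nm_i\ln\frac{eM}{m_i}.$$

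*For every benchmark with gap $\delta$ and every $T\ge2$, ProxKPDR satisfies*

$$R_T\le O\!\left(\frac{C\,\Psi}{\delta}\ln T+C\,nK\ln(en)\Big(K+\frac1\delta\Big)\ln\ln(16KT)\right),$$

*where the implied constant is absolute. Round $t$ takes a number of arithmetic operations polynomial in $K$ and $t$.*

The function $z\ln(eM/z)$ increases in $M$, and increases in $z$ on $(0,M]$. Together with Jensen's inequality, this gives

$$n\le\Psi\le nM\le\frac n\delta,\qquad\Psi\le\sum_ik_i\ln\frac{eK}{k_i}\le K\ln(en).\tag{3}$$

## 5. Lower Bound and Comparison Results

For the lower bound, the benchmark is the exact optimum. Fix the capacities, costs and shortage sequence. An algorithm is *consistent* if $R_T=o(T^\alpha)$ for every $\alpha>0$ and every $\mathbf p\in[0,1]^n$. By Theorem 2, ProxKPDR is consistent whenever the shortages take finitely many values.

**Theorem 3.** *Let $n\ge8$ and $k\ge1$ be integers, and let $\mathcal E_{\max}\ge2$ and $0<\delta\le2^{-10}$. Put $\bar M=\min\{nk,\mathcal E_{\max},1/\delta\}$ and $\bar m=\min\{k,\bar M\}$. There is an instance with $n$ consumers, capacities at most $k$, finitely many shortage values in $(0,\mathcal E_{\max}]$ and gap $\delta$, on which every consistent algorithm satisfies*

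$$\limsup_{T\to\infty}\frac{R_T}{\ln T}\ge\kappa\,\frac{Cn\bar m}{\delta}\ln\frac{e\bar M}{\bar m}.$$

*Here $\kappa>0$ is absolute. The bound holds even if the algorithm knows all shortages in advance.*

When all $k_i\le k$, we have $\Psi\le n\bar m\ln(e\bar M/\bar m)$. Theorems 2 and 3 therefore match throughout the range of Theorem 3:

| Smallest of $k,\ \mathcal E_{\max},\ 1/\delta$ | Optimal worst-case coefficient of $C\ln T$ |
|---|---|
| $1/\delta$ | $\Theta(n/\delta^2)$ |
| $\mathcal E_{\max}$ | $\Theta(n\mathcal E_{\max}/\delta)$ |
| $k$ | $\Theta\big(\frac{nk}{\delta}\ln\big(e\min\{n,\frac{\mathcal E_{\max}}k,\frac1{k\delta}\}\big)\big)$ |

**Comparison:** Theorem 2 of Singh et al. (2021) states the bound

$$\Big(\frac{8\ln T}{(f^{-1}(\Delta))^2}+\frac{\pi^2}3+1\Big)nC\mathcal E_{\max}^2,\qquad f(z)=(4CK+2CK^2)z.$$

For $\Delta\le C$, this is at least $32CnK^4\mathcal E_{\max}^2\delta^{-2}\ln T$. With the same benchmark and gap, (3) shows that our leading term is smaller by a factor $\Omega(K^4\mathcal E_{\max}^2)$. Our second term is $O(CnK^4\delta^{-1}\ln T)$. So, up to an absolute constant, our full bound is no larger at any horizon.

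For a fixed shortage, the bound of Nakamura et al. (2025), written in terms of the smallest gap, has order $Cn\lambda^2\delta^{-1}\ln n\ln T$. Here $\lambda$ is the $\ell_1$-Lipschitz constant of (1) in $\mathbf p$, which is at least $(K-1)\max_ik_i$. By (3), our leading term replaces $n\lambda^2$ by at most $K$, and it also allows varying shortages.

## 6. Conclusion

This paper determined the optimal worst-case coefficient of $\ln T$ for multi-unit demand response, up to an absolute constant. Larger capacities increase this coefficient only until they reach the largest shortage or the inverse gap. We do not claim that the $\ln\ln T$ term is optimal. The constants are not tuned, the algorithm has not been tested in simulation, and its dynamic program is slower than greedy min-knapsack. Reaching the same regret in near-linear time per round remains open.

## 7. Appendix

We drop the index $t$ when the round is fixed, and write $\mathrm{kl}$ for the Bernoulli relative entropy.

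### 7.1. Proof of Theorem 1

Among the allocations with $F(\mathbf y)\le F(\tilde{\mathbf x})$, let $\mathbf y$ be one nearest to $\mathbf x$ in $\ell_1$. Split $\mathbf x-\mathbf y$ into $\|\mathbf x-\mathbf y\|_1$ *moves*, each changing one coordinate by one unit towards $\mathbf x$. For a set $W$ of moves, let $\mathbf y_W$ be the allocation obtained by applying them to $\mathbf y$. Put

$$\alpha(W)=(\mathbf y_W-\mathbf y)\cdot\mathbf p,\qquad\phi(W)=F(\mathbf y_W)-F(\mathbf y).$$

A single move has weight $\alpha\in[-1,1]$. If $W\neq\emptyset$, then $\mathbf y_W$ is nearer to $\mathbf x$ than $\mathbf y$ is. By the choice of $\mathbf y$ and (2),

$$F(\mathbf y_W)\ge F(\tilde{\mathbf x})+\delta,\quad\text{and hence}\quad\phi(W)\ge\delta.\tag{4}$$

**Lemma 1.** *Let $J=\lceil10/\delta\rceil$. If $|W|>J$, there is $V\subset W$ with $1\le|V|\le J$ and $\phi(W\setminus V)\le\phi(W)-\delta/2$.*

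*Proof.* By (1), both $\alpha$ and $\phi-\alpha^2$ are additive set functions. Therefore

$$\phi(W)-\phi(W\setminus V)=\phi(V)+2\alpha(V)\big(\alpha(W)-\alpha(V)\big).$$

By (4), it suffices to make the last term at least $-\delta/2$.

*Case 1: $|\alpha(W)|\ge1$.* Let $V$ be one move whose weight has the sign of $\alpha(W)$. The last term is then nonnegative.

*Case 2: $|\alpha(W)|<1$.* Order $W$ by always taking, when possible, a move whose weight has nonpositive product with the current partial sum. If there is no such move, the remaining partial sums run monotonically to $\alpha(W)$. Thus all partial sums lie in $[-1,1]$.

Two of the partial sums of lengths $0,\dots,J$ differ by at most $2/J\le\delta/5$. Let $V$ be the block of moves between them. The last term is at least $-2(\delta/5)(6/5)\ge-\delta/2$. □

*Proof of Theorem 1.* Start with all moves and apply Lemma 1 until at most $J$ remain. Suppose this takes $r$ steps. The remaining set is nonempty, so (4) gives $r\delta/2\le g-\delta$. Hence

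$$\|\mathbf x-\mathbf y\|_1\le(r+1)J\le\frac{2g}\delta\cdot\frac{11}\delta.\qquad\square$$

### 7.2. Proof of Theorem 2

**Lemma 2.** *Step (c) takes polynomially many operations in $K$ and $t$. Its output minimizes $G_t$ to within $t^{-2}$ among allocations with $x_i=k_i$ for all young $i$. With $u=\mathbf x_t\cdot\mathbf q-\mathcal E_t$, either $|u|\le2$, or $u<-2$ and $\mathbf x_t=\mathbf k$.*

*Proof.* We round and use dynamic programming, as Cuvelier et al. (2020) do for linear rewards. For mature $i$, let $\sigma_i=324\beta_tq_i/N_i$, so that $\sigma_i\le q_i^2\le1$. For young $i$, let $\sigma_i=0$. The bonus in $G_t$ is $(\sum_ix_i^2\sigma_i)^{1/2}$.

Let $\xi=1/(10Kt^2)$. Round each $q_i$ inside $h$ down to a multiple $q_i'$ of $\xi$, and each $\sigma_i$ down to a multiple $\sigma_i'$ of $\xi^2$. This changes $G_t$ by at most $5K\xi=t^{-2}/2$ at every allocation.

Process the consumers in order. For each value of the pair $(\sum x_iq_i',\sum x_i^2\sigma_i')$, keep a partial allocation with the least $\sum x_i\hat a_i$. There are at most $(K/\xi+1)(K^2/\xi^2+1)$ such values. This minimizes the rounded objective exactly, and so minimizes $G_t$ to within $t^{-2}$.

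The two loops do not increase $G_t$:

- If $u>2$, a mature unit is present, since the condition of step (b) failed. Removing a unit of mature consumer $i$ lowers $h$ by at least $2q_i$, does not raise the linear term, and lowers the bonus by at most $\sqrt{\sigma_i}\le q_i$.
- If $u<-2$, adding such a unit lowers $h$ by at least $2q_i$, raises the linear term by at most $2q_i$, and does not lower the bonus.

Each step changes $u$ by at most 1. The loops therefore stop within $K$ steps, in one of the stated cases. □

Give each consumer an independent infinite sequence of Bernoulli$(p_i)$ outcomes, and let each requested unit use the next outcome. Let $q_i(N)$ be the mean of the first $N$ outcomes. Define

$$\Gamma_{i,t}=\max_{1\le N\le Kt}N\big(\sqrt{q_i(N)}-\sqrt{p_i}\big)^2,\qquad\Gamma_t=\sum_i\Gamma_{i,t}.$$

Both $\Gamma_t$ and $\beta_t$ are nondecreasing in $t$.

**Lemma 3.** *$\mathbb P(\Gamma_t>\beta_t)\le t^{-2}$ and $\mathbb E\Gamma_t\le2n\ln(8\log_2(2Kt))$.*

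*Proof.* The means $q_i(N)$ form a reverse martingale. Doob's inequality gives the maximal Chernoff bound

$$\mathbb P(\exists N\ge N_0:q_i(N)\ge r)\le e^{-N_0\mathrm{kl}(r,p_i)}\qquad(r>p_i),$$

and the same bound for the lower tail. Also $\mathrm{kl}(r,p)\ge(\sqrt r-\sqrt p)^2$.

Apply these bounds on each block $2^j\le N<2^{j+1}$. There are at most $D=\log_2(2Kt)$ blocks, so $\mathbb P(\Gamma_{i,t}\ge s)\le2De^{-s/2}$. Consequently

$$\mathbb Ee^{\Gamma_{i,t}/4}\le\int_0^\infty\min\{1,2D/z^2\}\,dz=\sqrt{8D}.$$

By independence, $\mathbb Ee^{\Gamma_t/4}\le(8D)^{n/2}$. Markov's and Jensen's inequalities give the two claims. □

For $t\ge2$, define

$$\omega_t=2\Big(\Gamma_t\sum_i\frac{x_{i,t}^2}{N_i}\Big)^{1/2},\qquad Y_t=\sum_{i\text{ young}}x_{i,t}p_i.$$

Since $|q_i-p_i|\le2\sqrt{\Gamma_{i,t}/N_i}$, Cauchy–Schwarz gives

$$\sum_ix_{i,t}|q_i-p_i|\le\omega_t.\tag{5}$$

We also need a bound for the full allocation. For any allocation $\mathbf y$, put $d=(\mathbf k-\mathbf y)\cdot\mathbf p\ge0$. Since $a_i\le2p_i$,

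$$F_t(\mathbf k)-F_t(\mathbf y)\le2(\mathbf k\cdot\mathbf p-\mathcal E_t+1)d-d^2\le(\mathbf k\cdot\mathbf p-\mathcal E_t+1)_+^2.\tag{6}$$

**Lemma 4.** *Suppose round $t$ uses step (b) or (c), and $\Gamma_t\le\beta_t$. For any allocation $\mathbf y$, let $\mathbf v=(\mathbf x_t-\mathbf y)_+$. Then*

$$F_t(\mathbf x_t)-F_t(\mathbf y)\le(6Y_t+t^{-2})+(21\omega_t+2\omega_t^2)+20\Big(\beta_t\sum_i\frac{v_i^2p_i}{N_i}\Big)^{1/2}.\tag{7}$$

*Proof.* Write $\mathbf x=\mathbf x_t$ and $u=\mathbf x\cdot\mathbf q-\mathcal E$.

*Case 1: step (b).* Here $\mathbf x\cdot\mathbf p=Y$ and $0\le u\le1$. By (5), $u^2\le\mathbf x\cdot\mathbf q\le Y+\omega$. Thus

$$F(\mathbf x)\le2u^2+2\omega^2+2Y\le4Y+2\omega+2\omega^2,$$

while $F(\mathbf y)\ge0$.

*Case 2: step (c), with $u<-2$ and $\mathbf x=\mathbf k$.* By (5) and (6), the left side of (7) is at most $\omega^2$.

*Case 3: step (c), with $|u|\le2$.* A mature consumer has $|\sqrt{q_i}-\sqrt{p_i}|\le\sqrt{\beta/N_i}\le\sqrt{q_i}/18$. Hence, for mature $i$,

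$$|q_i-p_i|\le3\sqrt{\Gamma_{i,t}\,q_i/N_i},\qquad18\sqrt{q_i}\le20\sqrt{p_i}.\tag{8}$$

Let $\Phi(\mathbf z)=h(\mathbf z\cdot\mathbf p-\mathcal E)+\mathbf z\cdot\mathbf a$, and let $\hat\Phi$ be the same expression with $\mathbf q$ and $\hat{\mathbf a}$. Then $\Phi\le F$. Since $|a_i-\hat a_i|\le2|p_i-q_i|$, we also have $|\Phi(\mathbf z)-\hat\Phi(\mathbf z)|\le6\sum_iz_i|p_i-q_i|$.

Obtain $\mathbf y'$ from $\mathbf y$ by raising every young coordinate to $k_i$. Then $(\mathbf y'-\mathbf y)\cdot\mathbf p\le Y$, so $\Phi(\mathbf y')\le F(\mathbf y)+6Y$. We now have

$$\begin{aligned}
F(\mathbf x)&\le\hat\Phi(\mathbf x)+6\omega+\omega^2,\\
\hat\Phi(\mathbf x)&\le\hat\Phi(\mathbf y')+18\sqrt\beta\,(\|\mathbf x\|_t-\|\mathbf y'\|_t)+t^{-2},\\
\hat\Phi(\mathbf y')&\le F(\mathbf y)+6Y+6\omega+18\sqrt\Gamma\,\|\mathbf y'\|_t.
\end{aligned}$$

The first line uses $|u|\le2$ and (5). The second is Lemma 2. The third uses (5) on the young coordinates, where $\mathbf y'$ and $\mathbf x$ agree, and (8) with Cauchy–Schwarz on the mature ones.

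Since $\mathbf x\le\mathbf y'+\mathbf v$, we have $\|\mathbf y'\|_t\ge\|\mathbf x\|_t-\|\mathbf v\|_t$. As $\Gamma\le\beta$, it follows that

$$\sqrt\beta\,\|\mathbf x\|_t-(\sqrt\beta-\sqrt\Gamma)\|\mathbf y'\|_t\le\sqrt\Gamma\,\|\mathbf x\|_t+\sqrt\beta\,\|\mathbf v\|_t\le\frac\omega2+\sqrt\beta\,\|\mathbf v\|_t.$$

Add the three lines and apply this inequality. Bounding $18\|\mathbf v\|_t$ by the second part of (8) gives (7). □

The next lemma is a weighted, multi-unit form of the amortization arguments of Wang & Chen (2017) and Liu et al. (2022). Write $N_{i,t}$ for the value of $N_i$ at round $t$. The first round ensures $N_{i,t}\ge k_i$, so $N_{i,t+1}\le2N_{i,t}$ for $t\ge2$.

**Lemma 5.** *Let $\boldsymbol\pi\in[0,1]^n$, $\Lambda\ge0$, $\varepsilon>0$ and $0<b_i\le B$. Suppose each round in a set $\mathcal T\subseteq\{2,\dots,T\}$ has a number $g_t\ge\varepsilon$ and a vector $\mathbf 0\le\mathbf v_t\le\mathbf x_t$ with*

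$$g_t^2\le\Lambda\sum_i\frac{v_{i,t}^2\pi_i}{N_{i,t}},\qquad v_{i,t}\pi_i\le\frac{b_ig_t}\varepsilon\ \ \forall i,\qquad\mathbf v_t\cdot\boldsymbol\pi\le\frac{Bg_t}\varepsilon.$$

*Then $\sum_{t\in\mathcal T}g_t\le\frac{12\Lambda}\varepsilon\sum_ib_i\ln\frac{eB}{b_i}$.*

*Proof.* If $\Lambda=0$, then $\mathcal T$ is empty, so assume $\Lambda>0$. Ignore indices with $\pi_i=0$. Fix $t\in\mathcal T$ and put

$$s_{i,t}=\pi_iN_{i,t},\qquad\mu_{i,t}=\pi_iv_{i,t},\qquad\theta_i=\frac{\mu_{i,t}}{g_t}\sqrt{\frac\Lambda{s_{i,t}}},\qquad s_i^*=\frac{2\Lambda b_iB}{\varepsilon^2}.$$

The first two hypotheses give $\sum_i\theta_i^2\ge1$ and $\theta_i^2\le\frac{\mu_{i,t}}{g_t}\cdot\frac{\Lambda b_i}{\varepsilon s_{i,t}}$. By the third, the indices with $s_{i,t}>s_i^*$ contribute at most $1/2$ to $\sum_i\theta_i^2$. The sum of $\min\{\theta_i,\theta_i^2\}$ over the other indices is therefore at least $1/2$. This yields

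$$g_t\le2\sum_i\mu_{i,t}\psi_i(s_{i,t}),\qquad\psi_i(s)=\min\Big\{\sqrt{\frac\Lambda s},\frac{\Lambda b_i}{\varepsilon s}\Big\}\,\mathbb I(s\le s_i^*).$$

Now $\psi_i$ is nonincreasing, $\mu_{i,t}\le s_{i,t+1}-s_{i,t}$, and $s_{i,t+1}\le2s_{i,t}$. Thus

$$\sum_{t\in\mathcal T}\mu_{i,t}\psi_i(s_{i,t})\le\int_0^\infty\psi_i(s/2)\,ds=\frac{2\Lambda b_i}\varepsilon\Big(2+\ln\frac{2B}{b_i}\Big).$$

Summing over $i$ proves the claim. □

*Proof of Theorem 2.* The running time follows from Lemma 2. Let $g_t=F_t(\mathbf x_t)-F_t(\tilde{\mathbf x}_t)$.

By (6), $g_1\le(K+1)^2$, and $g_t\le0$ in step (a). In steps (b) and (c), $g_t\le(K+1)^2+2K\le6K^2$. By Lemma 3, the first round and the rounds with $\Gamma_t>\beta_t$ contribute $O(K^2)$ in expectation.

Consider any other round with $g_t>0$, so that $g_t\ge\delta$. Apply Lemma 4 with the allocation $\mathbf y$ of Theorem 1. Since $g_t\le F_t(\mathbf x_t)-F_t(\mathbf y)$, one of the three terms in (7) is at least $g_t/3$. Assign the round to the first such term.

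*First term.* A young consumer has $\sqrt{N_{i,t}p_i}\le\sqrt{S_i}+\sqrt{\Gamma_t}\le19\sqrt{\beta_T}$, and hence $N_{i,t+1}p_i\le722\beta_T$. Its contribution to $Y_t$ is $(N_{i,t+1}-N_{i,t})p_i$. So $\sum Y_t\le722n\beta_T$ over these rounds, and they contribute $O(n\beta_T)$.

*Second term.* Apply Lemma 5 to the numbers $\omega_t$, with $\pi_i=1$, $\mathbf v_t=\mathbf x_t$, $\Lambda=4\Gamma_T$, $b_i=k_i$ and $B=K$. By (3), for every $\varepsilon>0$,

$$\sum_{2\le t\le T:\ \omega_t\ge\varepsilon}\omega_t\le\frac{48\,\Gamma_TK\ln(en)}\varepsilon.\tag{9}$$

If $\omega_t\le1$, then $\delta\le g_t\le69\omega_t$. If $\omega_t>1$, then $g_t\le\min\{69\omega_t^2,6K^2\}\le21K\omega_t$. Using (9) with $\varepsilon=\delta/69$ and with $\varepsilon=1$, these rounds contribute $O\big(\Gamma_TK\ln(en)(K+1/\delta)\big)$.

*Third term.* Here $g_t^2\le3600\beta_T\sum_iv_i^2p_i/N_{i,t}$. Also $\omega_t\le g_t$, since the round was not assigned to the second term. We have three bounds:

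$$\mathbf v\cdot\mathbf p\le K,\qquad\mathbf v\cdot\mathbf p\le\mathcal E_t+2+\omega_t\le\frac{4\mathcal E_{\max}g_t}\delta,\qquad\mathbf v\cdot\mathbf p\le\frac{22g_t}{\delta^2}.$$

The second uses $\mathbf x_t\cdot\mathbf q\le\mathcal E_t+2$ and (5). The third is Theorem 1. Since $g_t/\delta\ge1$, we get $\mathbf v\cdot\mathbf p\le22Mg_t/\delta$ and $v_ip_i\le22m_ig_t/\delta$.

Apply Lemma 5 with $\boldsymbol\pi=\mathbf p$, $\Lambda=3600\beta_T$, $\varepsilon=\delta$, $b_i=22m_i$ and $B=22M$. These rounds contribute $O(\beta_T\Psi/\delta)$.

Taking expectations and using $\Psi\ge n$, we obtain

$$\frac{R_T}C\le O\Big(K^2+\frac{\beta_T\Psi}\delta+\mathbb E[\Gamma_T]\,K\ln(en)\Big(K+\frac1\delta\Big)\Big).$$

Both $\beta_T-8\ln T$ and $\mathbb E\Gamma_T$ are $O(n\ln\ln(16KT))$. The bound $\Psi\le K\ln(en)$ finishes the proof. □

### 7.3. Proof of Theorem 3

We build $L$ shortage values. At the $l$-th value, any $2^l$ consumers from a large pool can together form a nearly optimal allocation, and the DC pays separately at each of these scales. The change of measure is that of Lai & Robbins (1985). Phases with changing optimal actions also appear in the lower bounds of Kleinberg et al. (2010). Notation introduced in this subsection is local to it.

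**Parameters.** Let $b=\max\{1,\lfloor\bar m/1024\rfloor\}$, so that $\bar m/2048\le b\le\bar m\le k$. Let $L$ be the largest integer with

$$2^{L+2}\le n,\qquad b2^L\le\mathcal E_{\max},\qquad64\,b\,16^L\delta\le1.$$

The hypotheses give $L\ge1$. By maximality, $\bar M/\bar m\le\min\{n,\mathcal E_{\max}/b,1/(b\delta)\}\le2^{4L+10}$. Hence

$$\ln(e\bar M/\bar m)\le11L.\tag{10}$$

Set $U=b2^L$, $\theta=2^{-L}/8$, $\eta=\theta/U$ and $\rho=1/2-\eta$. For $1\le l\le L$, set $s_l=b2^l$. Then

$$\theta^2\ge\theta\eta\ge\delta,\qquad\eta s_l\le\theta,\qquad(\eta s_l)^2\ge4\delta.\tag{11}$$

By (11) and the intermediate value theorem, some $\nu_l\in[\theta,2\theta]$ solves $\nu_l^2-\theta\nu_l+\delta=\theta\eta s_l$. Put $d_l=\nu_l+\eta s_l\in[\theta,3\theta]$, so that $\theta d_l=\nu_l^2+\delta$.

Define recursively $\sigma_l=\sum_{j<l}r_j$ and $r_l=\sigma_l+d_l$. Since $\sigma_{l+1}=2\sigma_l+d_l$, we have $\sum_lr_l\le3\theta(2^L-1)<3/8$.

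**Instance.** There are three types of consumers.

| Type | Number | Capacity | CP | $c_i/C$ |
|---|---|---|---|---|
| regular | $2^L$ | $b$ | $1/2$ | $1/2$ |
| spacer $l$, for $1\le l\le L$ | one each | $1$ | $r_l$ | $r_l$ |
| challenger | $n-2^L-L\ge n/2$ | $b$ | $\rho$ | $\rho+\theta\eta/\rho$ |

All costs lie in $[0,C]$. The shortage values are

$$\mathcal E^{(l)}=U/2+\sigma_l+\nu_l+(1-\theta)/2\le U/2+1\le\mathcal E_{\max}.$$

For an allocation $\mathbf x$, let $w(\mathbf x)$ be its number of challenger units. Let $\gamma_l(\mathbf x)=F(\mathbf x)-\min F$ at shortage $\mathcal E^{(l)}$.

**Lemma 6.** *Every allocation has $\gamma_l=0$ or $\gamma_l\ge\delta$. Moreover, $\gamma_l\ge\delta w/(4s_l)$.*

*Proof.* Let $\mathcal G$ be the set of numbers that are a multiple of $1/2$ plus a subset sum of $r_1,\dots,r_L$. Then $\mathbf x\cdot\mathbf p+\eta w\in\mathcal G$.

Each $r_j$ exceeds the sum of its predecessors by $d_j\ge\theta$, and $\sum_jr_j<3/8$. So distinct points of $\mathcal G$ are at least $\theta$ apart, and no point lies strictly between $U/2+\sigma_l$ and $U/2+r_l$. Therefore

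$$z:=\mathbf x\cdot\mathbf p+\eta w-U/2-\sigma_l\ \in\ (-\infty,-\theta]\cup\{0\}\cup[d_l,\infty).$$

The costs give $\mathbf x\cdot\mathbf a=\mathbf x\cdot\mathbf p+\theta\eta w$. Substituting in (1), $F(\mathbf x)$ equals a constant plus

$$\gamma=(z-\eta w-\nu_l)^2+\theta z-\nu_l^2.\tag{12}$$

Requesting all regular units and spacers $1,\dots,l-1$ gives $z=w=0$, and so $\gamma=0$. It thus suffices to prove both claims for $\gamma$, which will also show that $\gamma=\gamma_l$.

*Case 1: $z\le0$.* Since $\nu_l\ge\theta$, we have $\gamma\ge\theta|z|+2\theta\eta w$. Both claims follow from (11).

*Case 2: $z=d_l+\zeta$ with $\zeta\ge0$.* Now

$$\gamma=\delta+\theta\zeta+\big(\zeta-\eta(w-s_l)\big)^2\ge\delta.$$

This proves both claims if $w\le2s_l$. Suppose $w>2s_l$. If $\zeta\ge\eta w/4$, then $\gamma\ge\theta\eta w/4\ge\delta w/4$. Otherwise, by (11),

$$\gamma\ge\Big(\frac{\eta w}4\Big)^2\ge\frac{(\eta s_l)^2w}{8s_l}\ge\frac{\delta w}{2s_l}.\qquad\square$$

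**Lemma 7.** *Let $I$ be a set of $2^l$ challengers. Obtain $\mathbf p'$ by raising their CPs by $\varepsilon=4\delta/s_l$, keeping all costs fixed. Under $\mathbf p'$ and at shortage $\mathcal E^{(l)}$, every allocation that requests nothing from $I$ has $F-\min F\ge\delta/4$.*

*Proof.* Request all $s_l$ units of $I$, together with $U-s_l$ regular units and spacer $l$. Under $\mathbf p$, this allocation has $z=d_l$ and $w=s_l$. So $\gamma_l=\delta$ by (12), and $\mathbf x\cdot\mathbf p-\mathcal E^{(l)}=-(1-\theta)/2$.

Passing to $\mathbf p'$ changes its value of $F$ by

$$s_l\varepsilon\Big(\theta-\rho+\frac{\theta\eta}\rho\Big)+(s_l^2-s_l)\varepsilon^2\le-\frac38\cdot4\delta+16\delta^2\le-\frac54\delta.$$

Here we used $\theta\le1/16$ and $\eta\le1/32$. The loss of any allocation that avoids $I$ is unchanged. □

*Proof of Theorem 3.* Divide time into epochs. Epoch $j$ has $L$ phases of $\tau_j$ rounds each, and its $l$-th phase has shortage $\mathcal E^{(l)}$. Let $T_j$ be the last round of epoch $j$, with $T_0=0$, and take $\tau_j=\lceil\exp(j(1+T_{j-1}))\rceil$. As $j\to\infty$, we have $\ln T_j\sim\ln\tau_j$ and $KT_{j-1}=o(\ln\tau_j)$. By Lemma 6, the instance has gap $\delta$.

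Fix $l$ and a set $I$ as in Lemma 7. Let $\mathbb P$ and $\mathbb P'$ be the laws of the history under $\mathbf p$ and $\mathbf p'$, up to the end of phase $l$ of epoch $j$. Let $N_I$ count all units requested from $I$ in this history. Let $A$ be the event that $I$ receives a request in at least half the rounds of that phase.

Write $R'$ for the regret under $\mathbf p'$. Lemmas 6 and 7 and consistency give

$$\mathbb P(A)+\mathbb P'(A^c)\le\frac{2R_{T_j}+8R'_{T_j}}{C\delta\tau_j}\le\tau_j^{-1+o(1)}.$$

The Bretagnolle–Huber inequality states that $\mathbb P(A)+\mathbb P'(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ (Lattimore & Szepesvári, 2020, Theorem 14.2). By the chain rule and the bound $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$,

$$\mathrm{KL}(\mathbb P,\mathbb P')=\mathbb E[N_I]\,\mathrm{kl}(\rho,\rho+\varepsilon)\le5\varepsilon^2\,\mathbb E[N_I].$$

Therefore $\mathbb E[N_I]\ge(1-o(1))\,s_l^2\ln\tau_j/(80\delta^2)$.

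Let $Q_l$ be the expected number of challenger units requested from round 1 to the end of this phase. There are at least $n/2^{l+2}$ disjoint choices of $I$, so

$$Q_l\ge(1-o(1))\frac{nb\,s_l\ln\tau_j}{320\,\delta^2}.$$

Let $Q_0\le KT_{j-1}$ be the same count before epoch $j$. Apply Lemma 6 in each phase and sum by parts, using $s_{l+1}=2s_l$:

$$\frac{R_{T_j}}C\ge\frac\delta4\sum_{l=1}^L\frac{Q_l-Q_{l-1}}{s_l}\ge\frac\delta8\sum_{l=1}^L\frac{Q_l}{s_l}-Q_0\ge(1-o(1))\frac{nbL}{2560\,\delta}\ln T_j.$$

The theorem follows from $b\ge\bar m/2048$ and (10). □
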